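\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\title{Strong Pareto Convergence at the Optimal Rate\\ for Any Number of Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order methods that reach strong, and not only weak, Pareto optimal solutions of smooth convex problems. For two objectives, the main theorem of Le and Ta states that the cluster points of their algorithm MGDA++ are Pareto optimal or $\varepsilon$-Pareto optimal. It gives no rate, and the case of more objectives was left open. We first observe that MGDA++ fails with three objectives. We then give a multiple-gradient method for any number $n$ of objectives whose whole output sequence converges to an exactly Pareto optimal point. Its $k$-th output is $(12nLR^2/k^2)$-Pareto optimal, where $L$ is the smoothness constant and $R$ bounds the diameter of a level set. No output is worse than the initial point, in any objective, by more than a prescribed $\delta>0$. The factor $1/\delta$ enters the cost only through an additive start-up term. For fixed $n$, the method needs $O(\varepsilon^{-1/2})+\widetilde O(\delta^{-1/2})$ oracle calls, whereas the standard use of positive weights gives order $(\varepsilon\delta)^{-1/2}$. We prove that this is optimal among deterministic methods, up to the logarithm in the second term, and that $\delta=0$ is impossible.
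\end{abstract}

\section{Introduction}

When cooperating agents have different rewards, a joint policy should at least be Pareto optimal: it should be impossible to help one agent without harming another. Training such agents is therefore a multi-objective problem. The Multiple Gradient Descent Algorithm (MGDA) \cite{fliege2000,desideri} is a natural tool, because it improves all objectives together and so sacrifices no agent. However, it stops as soon as one objective cannot be improved, and its limit may be only weakly Pareto optimal.

Le and Ta \cite{leta} showed that this matters in multi-agent reinforcement learning. They proposed MGDA++, which discards small gradients before computing the MGDA direction. Their Theorem~5 states that, for two convex smooth objectives, each convergent subsequence of MGDA++ has a Pareto optimal or $\varepsilon$-Pareto optimal limit. They leave the extension to more objectives open.

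Reaching some Pareto optimal point is easy, since one can minimize the sum of the objectives. But this ignores the initial point and can leave an agent much worse off. The real task is to obtain strong optimality while keeping, up to a small loss $\delta$, the protection that MGDA gives to each objective. Accelerated variants of MGDA give this protection at the rate $O(1/k^2)$, but only for weak optimality \cite{tanabe,huang}. Bounding the weights away from zero restores strong optimality, but multiplies the error bound by $1/\delta$. In this paper we remove that factor. Our contributions are as follows.
\begin{itemize}
\item We show that MGDA++ fails for every $n\ge3$ (Proposition~\ref{prop:three}). We also show that no deterministic first-order method can guarantee strong Pareto convergence with loss $\delta=0$ (Proposition~\ref{prop:zero}).
\item We propose Anchored MGDA. For every $n$, its outputs converge to an exactly Pareto optimal point, lose at most $\delta$ in each objective, and are $(12nLR^2/k^2)$-Pareto optimal in the sense of \cite{leta} (Theorem~\ref{thm:main}). Our assumptions on the objectives are weaker than those of \cite{leta}.
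\item We prove lower bounds for all deterministic first-order methods (Theorem~\ref{thm:lower}). For fixed $n$, they match our dependence on $\varepsilon$ up to a constant and our dependence on $\delta$ up to a logarithmic factor.
\end{itemize}

\section{Background and Motivations}

\subsection{Problem settings}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean. The relations $\preceq$ and $\prec$, division by a vector, and addition of a scalar to a vector are all entrywise. The open simplex is $\Lambda=\{\lambda\in\R^n:\lambda\succ0,\ \sum_i\lambda_i=1\}$.

We minimize $F=(F_1,\dots,F_n):\R^m\to\R^n$ from an initial point $x_0$. An \emph{oracle call} at $x$ returns $F(x)$ and the Jacobian $JF(x)$. A first-order method accesses $F$ only through such calls. We say that $x$ has \emph{loss at most $\delta$} if it belongs to
\[\Omega_\delta=\{x:F(x)\preceq F(x_0)+\delta\}.\]

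\begin{definition}
A point $x$ is (strongly) \emph{Pareto optimal} if $F(u)\preceq F(x)$ implies $F(u)=F(x)$. It is \emph{weakly Pareto optimal} if no $u$ satisfies $F(u)\prec F(x)$.
\end{definition}

\begin{definition}[{\cite[Definition 4]{leta}}]\label{def:eps}
A point $x$ is \emph{$\varepsilon$-Pareto optimal} if $F(x)\preceq F(q)+\varepsilon$ for some Pareto optimal $q$.
\end{definition}

We also use two gap functions,
\[
g(x)=\sup_u\min_i\,\bigl(F_i(x)-F_i(u)\bigr),\qquad
G(x)=\sup_{u:\,F(u)\preceq F(x)}\max_i\,\bigl(F_i(x)-F_i(u)\bigr).
\]
Both are nonnegative. The first is the usual merit function \cite{tanabe}. It is the largest gain available to all objectives at once, and it vanishes exactly at weakly Pareto optimal points. The second is a variant of Benson's test \cite{benson} and vanishes exactly at Pareto optimal points.

If $\{u:F(u)\preceq F(x)\}$ is compact, then minimizing $\sum_iF_i$ over it gives a Pareto optimal $q$ with $F(q)\preceq F(x)$. In that case $G(x)\le\varepsilon$ implies that $x$ is $\varepsilon$-Pareto optimal.

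The \emph{hypotheses of \cite{leta}} are that each $F_i$ is convex, is $L$-smooth and attains its minimum, and that $\{x:\sum_iF_i(x)\le\sum_iF_i(x_0)\}$ is bounded.

\subsection{The difficulty of strong Pareto convergence with small loss}\label{sec:difficulty}

One might hope that a better descent direction gives strong optimality with no loss at all. This is impossible already in the plane, even if the method may query points outside $\Omega_0$ and run forever.

\begin{proposition}\label{prop:zero}
For every deterministic first-order method there is a problem with $n=m=2$, $L=1$ and $x_0=0$ that satisfies the hypotheses of \cite{leta} and has the following properties. The point $x_0$ is not $\varepsilon$-Pareto optimal for any $\varepsilon<1/4$. Every other point $x$ that the method queries or outputs has $F_1(x)>F_1(x_0)$.
\end{proposition}

\begin{proof}
Treat outputs as queries, and let $q_1,q_2,\dots$ be the queries. Put $F_2(x)=\frac12\|x-(1,0)\|^2$. For a finite convex $h$, let $\hat h(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$, and let $P_h(x)$ be the minimizer. The function $\hat h$ is convex and $1$-smooth, with gradient $x-P_h(x)$ \cite[Chapter 6]{beck}. If $h'\ge h$ and the two agree at $P_h(q)$, then $P_{h'}(q)=P_h(q)$, so their envelopes have the same value and gradient at $q$.

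We construct functions $0=h_0\le h_1\le\cdots$, each the maximum of $0$ and finitely many linear forms of norm at most $1$, and closed intervals $[0,1]=I_0\supseteq I_1\supseteq\cdots$ of positive length. The query $q_j$ is answered using $\hat h_j$ for the first objective. With $y_j=P_{h_j}(q_j)$, we maintain
\[
h_j(1,\theta)=0\ \ (\theta\in I_j),\qquad h_j(y_i)=h_i(y_i)\ \ (i\le j),\qquad y_j=0\ \text{ or }\ h_j(y_j)>0 .
\]
Given $q_j$, let $y=P_{h_{j-1}}(q_j)$. If $y=0$ or $h_{j-1}(y)>0$, change nothing. Otherwise choose $\theta\in I_{j-1}$ with $(1,\theta)$ not parallel to $y$, and a linear form $\varphi$ with $\varphi(y)=1$ and $\varphi(1,\theta)=-1$. Let $I_j\subseteq I_{j-1}$ be a closed interval of positive length on which $\varphi(1,\cdot)\le0$. Put $h_j=\max\{h_{j-1},c\varphi\}$. For small $c>0$, the form $c\varphi$ has norm at most $1$ and the values at $y_1,\dots,y_{j-1}$ do not change. Strong convexity gives $\frac12\|y_j-y\|^2\le h_j(y)-h_{j-1}(y)=c$. So for small $c$ we also have $h_j(y_j)\ge c\varphi(y_j)>0$.

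Let $h=\sup_jh_j$ and $F_1=\hat h$. Since $h(y_j)=h_j(y_j)$, all answers are correct for $F_1$. We have $F_1\ge0=F_1(0)$, and $F_1(q_j)=h(y_j)+\frac12\|q_j-y_j\|^2>0$ whenever $q_j\ne0$. For $\theta\in\bigcap_jI_j$, the function $F_1$ vanishes on the ray through $(1,\theta)$, and this ray contains a point with $F_2\le1/4$. Hence every Pareto optimal point has $F_2\le1/4$, while $F_2(x_0)=1/2$. Finally, both objectives attain their minima and their sum is coercive.
\end{proof}

So some loss $\delta>0$ must be allowed. A classical way to use it, related to \cite{henig,steuer}, is to replace $F_i$ by $(1-\mu)F_i+\frac\mu n\sum_jF_j$. Weakly Pareto optimal points of the new problem are Pareto optimal for $F$, and its gap $\tilde g$ satisfies $G\le n\tilde g/\mu$. Descent in the new objectives can cause a loss of order $\mu$, so one takes $\mu$ of order $\delta$. The accelerated method of \cite{tanabe} then gives $G=O(1/(\delta k^2))$, or order $(\varepsilon\delta)^{-1/2}$ calls. For $\delta=\varepsilon$ this is $1/\varepsilon$, and the benefit of acceleration is lost. Theorem~\ref{thm:lower}(ii) will show that no deterministic method can do better by making $G$ small. A faster method has to use Definition~\ref{def:eps} directly.

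\section{A multiple-gradient method for any number of objectives}

\subsection{The problem of MGDA++}

MGDA++ keeps the gradients whose norms exceed a threshold, and stops if there are none. Otherwise it moves against the shortest vector in their convex hull. With three objectives, two large gradients can cancel and block the third.

\begin{proposition}\label{prop:three}
For every $n\ge3$ there is a problem satisfying the hypotheses of \cite{leta} on which MGDA++, with any threshold and any step sizes, stays at a point that is not $\varepsilon$-Pareto optimal for any $\varepsilon<1/2$.
\end{proposition}

\begin{proof}
For $x=(\xi,\zeta)\in\R^2$, let $F_{1,2}=\frac12(\xi\pm1)^2$ and $F_3=\dots=F_n=\frac12\zeta^2$. At $x_0=(0,1)$ all gradients have norm $1$, so either all are discarded or all are kept. Their convex hull contains $0$. In both cases the method does not move. Every Pareto optimal point has $F_3=0$, while $F_3(x_0)=1/2$.
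\end{proof}

\subsection{Anchored MGDA Algorithm}

Suppose that $u$ minimizes $\ip wF$ to accuracy $\eta$, where $w\in\Lambda$. A Pareto optimal point below $u$ can be better by as much as $\eta/w_i$ in objective $i$. Small weights thus produce the factor $1/\delta$ above. We cancel this error by finding a second point that is better than $u$ by a multiple of $1/w_i$ in every objective $i$, up to a small common loss, and moving slightly toward it. A logarithmic barrier suits this purpose, because its slacks are proportional to $1/w_i$.

Given $\delta>0$ and $R>0$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\Delta=R\max_i\|\nabla F_i(x_0)\|,\qquad \ell=1+\log\Bigl(1+\frac{n\Delta}\delta\Bigr),\qquad \tau=\frac{\delta}{50n^2\ell},\qquad \sigma=n\tau,\\
N=\bigl\lceil25\sqrt{LR^2/\tau}\,\bigr\rceil,\qquad \eta_k=\frac{2LR^2}{k^2},\qquad \alpha_k=\frac{4\eta_k}\tau .
\end{gathered}
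\end{equation}
For $k\ge N$ we have $\eta_k\le\tau/300$, and so $0<\alpha_k<1$.

For $z\in\R^n$ define
\[B(z)=\min_{\nu>\max_iz_i}\Bigl\{\nu-\tau\sum_i\log(\nu-z_i)\Bigr\}.\]
The minimizer $\nu(z)$ is the unique $\nu>\max_iz_i$ with $\sum_i\tau/(\nu-z_i)=1$. Put $s(z)=\nu(z)-z$ and $w(z)=\tau/s(z)\in\Lambda$. The function $B$ is convex, being a partial minimum of a jointly convex function. It is smooth by the implicit function theorem, and $\nabla B=w$. In particular, $B$ increases in each coordinate, and $B(z+c)=B(z)+c$ for scalars $c$.

For an \emph{anchor} $a\in\R^m$, let $f_a(x)$, $\nu_a(x)$, $s_a(x)$ and $w_a(x)$ be the values of $B$, $\nu$, $s$ and $w$ at $F(x)-F(a)$. Then $f_a$ is convex and differentiable, and
\begin{equation}\label{eq:split}
F(x)=F(a)+\nu_a(x)-s_a(x),\qquad s_a(x)=\tau/w_a(x)\succ0 .
\end{equation}
The \emph{run from $a$} is the sequence $u_k=u_k(a)$ defined by $u_0=v_0=a$, $\theta_k=2/(k+2)$ and
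\begin{equation}\label{eq:run}
\begin{aligned}
y_k&=(1-\theta_k)u_k+\theta_kv_k,\\
\lambda^k&=\argmin_{\lambda\in\Lambda}\Bigl\{\frac1{2L}\Bigl\|\sum_i\lambda_i\nabla F_i(y_k)\Bigr\|^2-\ip\lambda{F(y_k)-F(a)}-\tau\sum_i\log\lambda_i\Bigr\},\\
u_{k+1}&=y_k-\frac1L\sum_i\lambda^k_i\nabla F_i(y_k),\qquad v_{k+1}=v_k+\frac{u_{k+1}-y_k}{\theta_k}.
\end{aligned}
\end{equation}
Each step uses one oracle call. The subproblem is that of MGDA with a linear term and a barrier added. It is strictly convex in $n$ variables and, as usual for MGDA, we assume it is solved exactly.

Algorithm~\ref{alg:main} moves the anchor until no weight more than doubles. It then resumes the second-to-last run and uses the end point of the last run as the correction.

\begin{algorithm}[ht]
\caption{Anchored MGDA}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, $L$, $\delta>0$, $R>0$; the other parameters are given by \eqref{eq:param}
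\State $a_0\gets x_0$, \ $a_1\gets u_N(a_0)$, \ $w_1\gets w_{a_0}(a_1)$
\For{$T=1,2,\dots$}
  \State $a_{T+1}\gets u_N(a_T)$, \ $w_{T+1}\gets w_{a_T}(a_{T+1})$
  \State \textbf{if} $w_{T+1}\preceq2w_T$ or $T\ge42n\ell$ \textbf{then break}
\EndFor
\For{$k=N,N+1,\dots$}
  \State Output $x_k=(1-\alpha_k)\,u_k(a_{T-1})+\alpha_k\,a_{T+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The rest of this section uses two assumptions. Both follow from the hypotheses of \cite{leta}.

\begin{assumption}\label{as:cvx}
Each $F_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:bdd}
The set $\Omega_0=\{x:F(x)\preceq F(x_0)\}$ is bounded.
\end{assumption}

The convex function $M(x)=\max_i(F_i(x)-F_i(x_0))$ vanishes at $x_0$ and is positive on a large sphere around $x_0$. Hence $M(x)\ge c\|x\|-C$ for some $c,C>0$. It follows that $\Omega_\delta$ and all sets $\{u:F(u)\preceq F(x)\}$ are compact.

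We first analyze a single run. The rate comes from Nesterov's argument \cite{nesterov}, and the convergence of the iterates from the argument of \cite{jang,bot}. We include the proof because $f_a$ need not be $L$-smooth.

\begin{lemma}\label{lem:run}
For every $a$, the function $f_a$ has a minimizer, and $u_k(a)$ converges to one. For every minimizer $p$ and every $k\ge1$,
\[f_a(u_k(a))-f_a(p)\le2L\|a-p\|^2/k^2 .\]
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$ we have $B(z)=\ip\lambda z+\sum_i(\lambda_is_i(z)-\tau\log s_i(z))$, and the sum is bounded below independently of $z$. Fix $\kappa\in(0,1)$. Apply this bound to the $n$ weight vectors that put mass $1-\kappa$ on one coordinate and spread the remaining $\kappa$ uniformly. This gives $f_a\ge(1-\kappa)M+\frac\kappa n\sum_iF_i-C'$ for a constant $C'$. Since $\sum_iF_i$ has an affine minorant, a small $\kappa$ shows that $f_a$ is coercive. So it has a minimizer.

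Let $z_k(x)=F(y_k)-F(a)+JF(y_k)(x-y_k)$. By Assumption~\ref{as:cvx} and the properties of $B$,
\begin{equation}\label{eq:model}
B(z_k(x))\le f_a(x)\le B(z_k(x))+\tfrac L2\|x-y_k\|^2 .
\end{equation}
The optimality condition in \eqref{eq:run} says that all entries of $z_k(u_{k+1})+\tau/\lambda^k$ are equal. Thus $\lambda^k=w(z_k(u_{k+1}))$, and $u_{k+1}$ minimizes the right side of \eqref{eq:model}. That function is $L$-strongly convex, so for every $x$,
\[f_a(u_{k+1})+\tfrac L2\|u_{k+1}-x\|^2\le f_a(x)+\tfrac L2\|y_k-x\|^2 .\]
Take $x=(1-\theta_k)u_k+\theta_kp$. Since $u_{k+1}=(1-\theta_k)u_k+\theta_kv_{k+1}$, we have $u_{k+1}-x=\theta_k(v_{k+1}-p)$ and $y_k-x=\theta_k(v_k-p)$. Use the convexity of $f_a$, subtract $f_a(p)$ and divide by $\theta_k^2$. As $(1-\theta_k)/\theta_k^2=k(k+2)/4$ and $1/\theta_k^2\ge(k+1)(k+3)/4$, the nonnegative sequence
\[E_k(p)=\tfrac{k(k+2)}4\bigl(f_a(u_k)-f_a(p)\bigr)+\tfrac L2\|v_k-p\|^2\]
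is nonincreasing. The inequality $E_k(p)\le E_0(p)$ gives the rate.

By induction, $u_k=\frac2{k(k+1)}\sum_{j=1}^kjv_j$. Hence $(u_k)$ is bounded, and by the rate its cluster points are minimizers. Let $p,p'$ be two of them. Since $E_k(p)-E_k(p')$ converges, so does $\ip{v_k}{p-p'}$, and so does its weighted average $\ip{u_k}{p-p'}$. Therefore $\ip p{p-p'}=\ip{p'}{p-p'}$, that is, $p=p'$.
\end{proof}

Next we show that accuracy $\tau/300$ determines every slack, and so every weight, up to a constant factor. This holds however small the weight is. Let $\omega(r)=r-1-\log r\ge0$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

\begin{lemma}\label{lem:stable}
Let $p$ minimize $f_a$, and write $\nu^*=\nu_a(p)$, $s^*=s_a(p)$ and $w^*=w_a(p)$.
\begin{enumerate}
\item[(i)] The point $p$ minimizes $\ip{w^*}F$ and is Pareto optimal. Moreover, $\nu^*\le\sigma-g(a)\le\sigma$.
\item[(ii)] If $f_a(x)-f_a(p)\le\eta\le\tau/300$, then
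\[
\ip{w^*}{F(x)-F(p)}\le\eta,\qquad 0.9s^*\preceq s_a(x)\preceq1.1s^*,\qquad -0.11\sigma\le\nu_a(x)-\nu^*\le0.1\sigma .
\]
In particular, $F(x)\preceq F(a)-g(a)+1.1\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0=\nabla f_a(p)=\sum_iw^*_i\nabla F_i(p)$, so $p$ minimizes the convex function $\ip{w^*}F$. It is Pareto optimal because $w^*\succ0$. For every $u$, by \eqref{eq:split},
\[\min_i\,(F_i(a)-F_i(u))\le\ip{w^*}{F(a)-F(u)}\le\ip{w^*}{F(a)-F(p)}=\sigma-\nu^* .\]

(ii) Let $r=s_a(x)/s^*$. The definition of $B$ and \eqref{eq:split} give
\begin{align}
f_a(x)-f_a(p)&=\nu_a(x)-\nu^*-\tau\sum_i\log r_i,\label{eq:diff}\\
\ip{w^*}{F(x)-F(p)}&=\nu_a(x)-\nu^*-\tau\sum_i(r_i-1).\notag
\end{align}
Subtracting, we obtain
\[f_a(x)-f_a(p)=\ip{w^*}{F(x)-F(p)}+\tau\sum_i\omega(r_i).\]
All terms on the right are nonnegative. This proves the first bound and gives $\omega(r_i)\le1/300$. Since $\omega(0.9)$ and $\omega(1.1)$ exceed $0.004$, we get $r_i\in[0.9,1.1]$. By \eqref{eq:diff}, $\nu_a(x)-\nu^*$ lies between $\sigma\log0.9\ge-0.11\sigma$ and $\sigma(\frac1{300}+\log1.1)\le0.1\sigma$. The last claim follows from \eqref{eq:split} and (i).
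\end{proof}

We now bound the number of anchors. The product of the exact weights can hardly decrease from one run to the next, and it grows by a constant factor whenever the test $w_{t+1}\preceq2w_t$ fails.

For the analysis, define $a_t=u_N(a_{t-1})$ and $w_t=w_{a_{t-1}}(a_t)$ for all $t\ge1$. Let $p_t$ minimize $f_{a_{t-1}}$, and let $\nu^*_t,s^*_t,w^*_t$ be the associated quantities of Lemma~\ref{lem:stable}.

\begin{proposition}\label{prop:anchors}
Suppose $R\ge\diam\Omega_\delta$. For $1\le t\le42n\ell$ and $k\ge N$, we have $1.1\sigma t\le\delta$, $p_t\in\Omega_\delta$, and
\begin{equation}\label{eq:round}
f_{a_{t-1}}(u_k(a_{t-1}))-f_{a_{t-1}}(p_t)\le\eta_k,\qquad F(u_k(a_{t-1}))\preceq F(x_0)-g(x_0)+1.1\sigma t .
\end{equation}
The first loop of Algorithm~\ref{alg:main} ends with $T\le41n\ell$ and $w_{T+1}\preceq2w_T$.
\end{proposition}

\begin{proof}
The bound $1.1\sigma t\le\delta$ follows from $\sigma=\delta/(50n\ell)$. We proceed by induction on $t$. We know that $F(a_{t-1})\preceq F(x_0)+1.1\sigma(t-1)$. Lemma~\ref{lem:stable}(i) and \eqref{eq:split} give $F(p_t)\preceq F(a_{t-1})+\sigma$. So $a_{t-1}$ and $p_t$ lie in $\Omega_\delta$, and $\|a_{t-1}-p_t\|\le R$. Lemma~\ref{lem:run} gives the first part of \eqref{eq:round}. Lemma~\ref{lem:stable}(ii) then gives
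\[F(u_k(a_{t-1}))\preceq F(a_{t-1})-g(a_{t-1})+1.1\sigma .\]
For $t=1$ this is the second part. For $t>1$ the second part follows from it by the induction hypothesis and $g\ge0$.

Consider the potential
\[\Psi_t=\sum_i\log(s^*_{t,i}/\sigma)=-\sum_i\log(nw^*_{t,i}),\]
which is nonnegative by the inequality of arithmetic and geometric means. Convexity gives
\begin{equation}\label{eq:range}
F(x_0)-F(x)\preceq\Delta\qquad(x\in\Omega_\delta).
\end{equation}
Hence $s^*_1=\nu^*_1+F(x_0)-F(p_1)\preceq\sigma+\Delta$. Since $1+\Delta/\sigma\le50\ell(1+n\Delta/\delta)=50\ell e^{\ell-1}$,
\[\Psi_1\le n(\log50+\log\ell+\ell-1)\le4n\ell .\]

Let $t+1\le42n\ell$ and $\rho=s^*_{t+1}/s^*_t$. Both parts of Lemma~\ref{lem:stable}, together with \eqref{eq:split}, give
\[
-\frac\tau{300}\le\ip{w^*_t}{F(p_t)-F(a_t)}\le\ip{w^*_t}{F(p_{t+1})-F(a_t)}=\nu^*_{t+1}-\tau\sum_i\rho_i\le\tau\sum_i(1-\rho_i).
\]
Therefore
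\[\Psi_{t+1}-\Psi_t=\sum_i\log\rho_i\le\frac1{300}-\sum_i\omega(\rho_i).\]
Suppose the test fails at $t$, so that $w_{t+1,i}>2w_{t,i}$ for some $i$. By Lemma~\ref{lem:stable}(ii),
\[0.9s^*_{t+1,i}\le\frac\tau{w_{t+1,i}}<\frac\tau{2w_{t,i}}\le0.55s^*_{t,i}.\]
Thus $\rho_i<11/18$ and $\omega(\rho_i)>0.1035$, so $\Psi_{t+1}\le\Psi_t-1/10$.

Let $K=\lfloor40n\ell\rfloor+1$. Then $K\le41n\ell$ and $K+1\le42n\ell$. If the test failed at all $t\le K$, we would have $\Psi_{K+1}\le4n\ell-K/10<0$, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cvx} and~\ref{as:bdd} hold, with any number $n$ of objectives, and let $\delta,R>0$.
\begin{enumerate}
\item[(a)] The whole output sequence $(x_k)$ of Algorithm~\ref{alg:main} converges to a Pareto optimal point. This point minimizes a weighted sum of the objectives in which every weight is positive.
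\end{enumerate}
If $R\ge\diam\Omega_\delta$, then the following also hold for every $k\ge N$.
\begin{enumerate}
\item[(b)] $F(x_k)\preceq F(x_0)-g(x_0)+\delta$. In particular, $x_k$ has loss at most $\delta$.
\item[(c)] $x_k$ is $(12nLR^2/k^2)$-Pareto optimal.
\item[(d)] $G(x_k)\le600\,n^3\ell\,(1+\Delta/\delta)\,LR^2/k^2$.
\item[(e)] Computing $x_k$ takes at most $k+41n\ell N+1$ oracle calls in total.
\end{enumerate}
Consequently, for such $R$ and $0<\varepsilon,\delta\le LR^2$, the number of oracle calls needed to output an $\varepsilon$-Pareto optimal point with loss at most $\delta$ is
\begin{equation}\label{eq:complexity}
O\left(\sqrt{\frac{nLR^2}\varepsilon}+n^2\ell^{3/2}\sqrt{\frac{LR^2}\delta}\right),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
The first loop ends by construction. Write $a=a_{T-1}$, $b=a_{T+1}$ and $u_k=u_k(a)$. Write $p,\nu^*,s^*,w^*$ for $p_T,\nu^*_T,s^*_T,w^*_T$.

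(a) By Lemma~\ref{lem:run}, $u_k$ converges to a minimizer of $f_a$. Since $\alpha_k\to0$, the sequence $x_k$ has the same limit. Now apply Lemma~\ref{lem:stable}(i).

(b) By Proposition~\ref{prop:anchors}, $T+1\le42n\ell$, and both $u_k$ and $b$ satisfy the stated bound. By convexity, so does $x_k$.

(c) By \eqref{eq:round}, Lemma~\ref{lem:stable}(ii) applies to $a_T$ and $u_k$ with anchor $a$, and to $b$ with anchor $a_T$. The test $w_{T+1}\preceq2w_T$ gives $s_{a_T}(b)\succeq\frac12s_a(a_T)\succeq0.45s^*$. Hence, by \eqref{eq:split},
\begin{align*}
F(b)-F(a_T)&=\nu_{a_T}(b)-s_{a_T}(b)\preceq1.1\sigma-0.45s^*,\\
F(a_T)-F(u_k)&=\nu_a(a_T)-\nu_a(u_k)+s_a(u_k)-s_a(a_T)\preceq0.21\sigma+0.2s^* .
\end{align*}
Adding these gives $F(b)-F(u_k)\preceq\frac32\sigma-\frac14s^*$. Recall that $\alpha_k=4\eta_k/\tau$, $\sigma=n\tau$ and $s^*=\tau/w^*$. By convexity,
\begin{equation}\label{eq:push}
F(x_k)\preceq F(u_k)+\alpha_k\bigl(F(b)-F(u_k)\bigr)\preceq F(u_k)-\frac{\eta_k}{w^*}+6n\eta_k .
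\end{equation}
Let $q$ be a Pareto optimal point with $F(q)\preceq F(u_k)$; it exists by compactness. For each $i$, Lemma~\ref{lem:stable} gives
\[w^*_i\bigl(F_i(u_k)-F_i(q)\bigr)\le\ip{w^*}{F(u_k)-F(q)}\le\ip{w^*}{F(u_k)-F(p)}\le\eta_k .\]
So $F(u_k)-\eta_k/w^*\preceq F(q)$. With \eqref{eq:push}, this yields $F(x_k)\preceq F(q)+6n\eta_k$, which is (c).

(d) By \eqref{eq:push}, $\ip{w^*}{F(x_k)-F(p)}\le\eta_k-n\eta_k+6n\eta_k\le6n\eta_k$. As in (c), every $u$ with $F(u)\preceq F(x_k)$ therefore satisfies $F(x_k)-F(u)\preceq6n\eta_ks^*/\tau$. By Proposition~\ref{prop:anchors} and \eqref{eq:range},
\[s^*=\nu^*+F(a)-F(p)\preceq\sigma+1.1\sigma(T-1)+\Delta\le\delta+\Delta .\]
Substituting the values of $\tau$ and $\eta_k$ gives (d).

(e) The $T+1$ runs cost $N$ calls each. The run from $a_t$ begins with a call at $a_t$, which supplies $F(a_t)$, and also $\Delta$ when $t=0$. One further call supplies $F(b)$. Resuming the run from $a$ costs $k-N$ calls. The total is $TN+k+1$, and $T\le41n\ell$.

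Finally, take $k=\max\{N,\lceil\sqrt{12nLR^2/\varepsilon}\,\rceil\}$. Since $N=O(n\sqrt{\ell LR^2/\delta})$, we obtain \eqref{eq:complexity}.
\end{proof}

\begin{remark}[Comparison with MGDA++]
Part (a) extends the conclusion of \cite[Theorem 5]{leta} from two objectives to any number, and from subsequences to the whole sequence. It also removes the $\varepsilon$-Pareto alternative. It requires knowledge of $L$ only. The quantitative parts (b)--(e) have no counterpart in \cite{leta}, and they require a valid diameter bound $R$.
\end{remark}

\begin{remark}[Protection of each objective]
If $x_0$ is not weakly Pareto optimal and $\delta<g(x_0)$, then by (b) every output, and the limit, is strictly better than $x_0$ in all objectives. Part (b) compares the outputs with $x_0$. It does not restrict the query points $y_k$, and it does not say that the outputs are monotone.
\end{remark}

\begin{remark}[Reachable solutions]
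The values of the possible limits are dense in the Pareto front. Indeed, let $x_0$ be Pareto optimal and let $\delta\to0$. By (b) and compactness, the limits accumulate only in $\Omega_0$, where $F$ equals $F(x_0)$.
\end{remark}

\section{Lower bounds}

We now show that \eqref{eq:complexity} is nearly optimal, and that the factor $1/\delta$, which is absent from Theorem~\ref{thm:main}(c), cannot be removed from Theorem~\ref{thm:main}(d). The proof uses a chain quadratic and a resisting oracle, as in \cite{nemirovski,nesterov}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $L,R>0$ and $0<\varepsilon,\delta\le LR^2/6912$. Consider the problems on $\R^m$, with $m\ge2k+3$, that satisfy Assumption~\ref{as:cvx}, $\diam\Omega_\delta\le R$ and $\Delta\le LR^2$. Suppose that on each of them a deterministic method makes at most $k$ oracle calls and returns a point $\hat x$ with loss at most $\delta$.
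\begin{enumerate}
\item[(i)] If $\hat x$ is always $\varepsilon$-Pareto optimal, then $k+1\ge\frac1{42}\sqrt{LR^2/\min\{\varepsilon,\delta\}}$.
\item[(ii)] If $G(\hat x)\le\varepsilon$ always holds, then $k+1\ge LR^2/(20000\sqrt{\varepsilon\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $L=R=6$, since the general case follows on replacing $F(x)$ by $\frac{LR^2}{216}F(6x/R)$. Then $\varepsilon,\delta\le1/32$. Let $d=k+1$, $x_0=0$ and $\kappa\in[0,1]$. For orthonormal vectors $e_0,\dots,e_d$, write $\xi_j=\ip{e_j}x$ and define
\begin{gather*}
Q(x)=\frac12\Bigl(\frac{\xi_0}{\sqrt d}-\xi_1\Bigr)^2+\frac12\sum_{j=2}^d(\xi_{j-1}-\xi_j)^2,\\
F_1(x)=Q(x)+\frac\kappa2\Bigl(\xi_0-\frac14\Bigr)_+^2+\frac12(\|x\|-2)_+^2,\qquad F_2(x)=\dots=F_n(x)=\frac12(\xi_0-1)^2 .
\end{gather*}
The three terms of $F_1$ are convex, with smoothness constants at most $4$, $1$ and $1$. Since $F_1(0)=0$, the set $\Omega_\delta$ lies in the ball of radius $3$. Also $\Delta=6$. So the problem is in the class. For $t\in[0,1]$, the point $z(t)=t(e_0+d^{-1/2}\sum_{j=1}^de_j)$ has norm at most $\sqrt2$, and
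\[F_1(z(t))=\tfrac\kappa2(t-\tfrac14)_+^2,\qquad F_2(z(t))=\tfrac12(t-1)^2 .\]

We may assume that the method makes exactly $k$ queries $q_1,\dots,q_k$. Put $q_d=\hat x$. Fix $e_0$ in advance. Once $q_j$ is known, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and $q_1,\dots,q_j$. This is possible because $m\ge2d+1$. At $q_j$ the coordinates $\xi_j,\dots,\xi_d$ vanish, so $F(q_j)$ and $JF(q_j)$ depend only on $q_j$ and $e_0,\dots,e_j$. The answers are thus consistent with the final problem, and $\ip{e_d}{\hat x}=0$.

Let $t=\ip{e_0}{\hat x}$. The $d$ differences in $Q(\hat x)$ add up to $t/\sqrt d$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
Q(\hat x)\ge t^2/(2d^2).
\end{equation}

(i) Take $\kappa=0$. Then $F\succeq0=F(z(1))$, so every Pareto optimal point has value $0$. Hence $F_2(\hat x)\le\varepsilon$, which forces $t\ge1/2$. Also $F_1(\hat x)\le\min\{\varepsilon,\delta\}$. By \eqref{eq:chain}, $d^2\ge1/(8\min\{\varepsilon,\delta\})$. Rescaling gives the claim, since $8\cdot216<42^2$.

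(ii) Take $\kappa=32\delta$. The bound $F_1(\hat x)\le\delta$ forces $t\le1/2$. If $t\le1/8$, then $z(1/4)$ has $F_1=0$ and improves $F_2$ by at least $13/128>\varepsilon$, which is excluded. So $1/8<t\le1/2$, and \eqref{eq:chain} gives $Q(\hat x)\ge1/(128d^2)$.

Let $\beta=\min\{1/4,\,1/(2048\delta d^2)\}$. On $[0,3/4]$, the slope of $F_1(z(\cdot))$ is at most $16\delta$ and the slope of $F_2(z(\cdot))$ is at most $-1/4$. Therefore
\[F_1(z(t+\beta))\le F_1(z(t))+\frac1{128d^2}\le F_1(\hat x),\qquad F_2(z(t+\beta))\le F_2(\hat x)-\frac\beta4 .\]
Hence $\beta\le4G(\hat x)\le4\varepsilon<1/4$, and so $d^2\ge1/(8192\,\varepsilon\delta)$. Rescaling gives the claim, since $216\sqrt{8192}<20000$.
\end{proof}

Take $\delta=\varepsilon$ and fix $n\ge2$, $L$ and $R$. In high dimension, Theorems~\ref{thm:main} and~\ref{thm:lower} show that $\varepsilon$-Pareto optimality costs $\widetilde\Theta(\varepsilon^{-1/2})$ calls, while the stricter requirement $G\le\varepsilon$ costs $\widetilde\Theta(\varepsilon^{-1})$. Algorithm~\ref{alg:main} attains both.

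\section{Related works}

\textbf{Multiple-gradient methods.} The closest work is that of Le and Ta \cite{leta}, from which we take the question and the definition of $\varepsilon$-Pareto optimality. For convex objectives, MGDA \cite{fliege2000,desideri} has rate $O(1/k)$ \cite{fliege2019}. Hu, Ho and Yu \cite{hu2026} extend this rate to general monotone aggregation rules, with strong optimality under strict convexity. Tanabe, Fukuda and Yamashita \cite{tanabe} obtain $g(x_k)=O(1/k^2)$. Huang \cite{huang} proves $o(1/k^2)$ for a family of momentum rules, and convergence to a weakly Pareto optimal point at the critical parameter. These methods keep their iterates in $\Omega_0$, so by Proposition~\ref{prop:zero} they cannot guarantee strong optimality under convexity alone. Hu and Yu \cite{hu2025} refine Pareto stationarity when the objectives depend on different sets of variables. Sampaio \cite{sampaio} proves oracle lower bounds for Pareto stationarity.

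\textbf{Scalarization and barriers.} Excluding weak solutions through strictly increasing scalarizations or enlarged cones is classical \cite{henig,steuer}. Smooth Tchebycheff scalarization has the same effect \cite{lin} and has been used in reinforcement learning \cite{qiu}. Penalty smoothing of a maximum is combined with inertial dynamics in \cite{adly}. Our function $B$ is the standard logarithmic barrier smoothing of a maximum. Moving its anchor is in the spirit of Huard's method of centres \cite{huard}, and weights inversely proportional to gains also appear in Nash-MTL \cite{navon}. The run \eqref{eq:run} is an accelerated method for composite problems of the kind studied in \cite{nesterov,doikov}. We claim no novelty for these components. To our knowledge, the doubling test, the correction \eqref{eq:push} and the resulting additive bound \eqref{eq:complexity} are new.

\textbf{Simple bilevel optimization.} If $n=2$ and $x_0$ minimizes $F_1$, then finding a Pareto optimal point in $\Omega_0$ means minimizing $F_2$ over the minimizers of $F_1$. For that problem, Zhang, Chen, Xu and Zhang \cite{zhang} show that zero-respecting methods cannot guarantee two-sided accuracy in the optimal value within a fixed budget. They also give near-optimal methods for one-sided accuracy. Their results are precedents, in a two-function setting, for our negative results and for the use of one-sided error. With more objectives, one-sided accuracy for a single scalar problem does not directly give Definition~\ref{def:eps}, which compares all $n$ values with one exactly Pareto optimal point.

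\section{Conclusion}

We have extended the strong Pareto convergence theorem of Le and Ta to any number of smooth convex objectives. A change of algorithm was necessary, because MGDA++ can stall with three. Anchored MGDA converges to an exactly Pareto optimal point, limits the loss of every objective, and has nearly optimal deterministic oracle complexity for fixed $n$. We have not determined the best dependence on $n$, or how far the factor $\ell^{3/2}$ can be reduced. Like the theorem it extends, our analysis assumes convex objectives and exact gradients. Stochastic gradients, nonconvex policy classes and an empirical evaluation are left for future work.

\end{document}
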